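\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\msgn}{msgn}
\DeclareMathOperator{\Tmsgn}{Tmsgn}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{A Short Proof of the Convergence of Spectral Descent for Non-smooth Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral Descent (SD) is the Muon optimizer without momentum.
Yang, He and Li proved that SD and its truncated version (TSD) converge linearly on sharp, convex, Lipschitz functions that are sufficiently well conditioned.
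Their analysis solves a separate extremal problem in singular-vector coordinates for each method.
We prove both theorems, with the same constants, by one coordinate-free step: subtract a multiple of the subgradient from the residual and from the update direction, and apply the Cauchy--Schwarz inequality to what remains.
No auxiliary lemma is needed, and the argument also covers inexact orthogonalization.
We then give a direct proof of their guarantees under decoupled weight decay, without a curvature constant.
\end{abstract}

\section{Introduction}

Most parameters of a large neural network are arranged in matrices, and the Muon optimizer \citep{jordan} uses this structure by orthogonalizing each update.
Its success in language model training \citep{liu} has prompted many convergence analyses, mostly for smooth objectives \citep{lihong,shen}.

Without smoothness, an orthogonalized subgradient step may lead away from the minimizers.
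\citet{yhl} showed that sharpness and good conditioning prevent this.
Their main theorem says that Spectral Descent with geometrically decaying steps converges linearly on a convex, $L$-Lipschitz, $\mu$-sharp function when $\mu/L>\sqrt{1-1/\bar r}$, where $\bar r$ bounds the ranks of the subgradients.
To our knowledge, theirs is the only proof so far.
Its main work is a lower bound on the inner product of the residual with the update direction, obtained from a constrained minimization over the singular values of the subgradient and the matching coordinates of the residual.

\paragraph{Our Goal and Contributions.}
We show that this minimization can be dropped.
Two numbers carry all the information needed about the update direction: its length, and its inner product with the subgradient.
Table~\ref{tab:comparison} compares the proofs.

\begin{itemize}
\item \textit{Linear Convergence of (Truncated) Spectral Descent:}
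Theorem~\ref{thm:sd} is the main theorem of \citet{yhl}, with its hypotheses, step sizes and rate unchanged.
We prove it by expanding three inner products and applying Cauchy--Schwarz once, followed by a one-line induction.
The same computation, with one more norm inequality, gives their theorem on truncation (Theorem~\ref{thm:tsd}).

\item \textit{Guarantees with Decoupled Weight Decay:}
Theorem~\ref{thm:wd} contains their other two general convergence theorems, with the leading constant halved.
This part is independent of the first.
\end{itemize}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.11\textwidth}p{0.48\textwidth}p{0.31\textwidth}}
\toprule
Method & \citet{yhl} & This work\\
\midrule
SD & Singular-vector coordinates and Parseval's identity; an extremal problem solved by splitting the coordinates by sign and bounding each part (Lemma A.1)
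   & Three expansions and one Cauchy--Schwarz inequality\\
TSD & A second, two-stage extremal problem: KKT conditions, a quadratic for the multiplier, a boundary case, Bauer's maximum principle and the extreme rays of a cone (Lemma A.2)
   & The same computation and the one-line bound \eqref{eq:kyfan}\\
Weight decay & Reduction to Frank--Wolfe through a saddle point; a curvature constant bounded in two regimes using Lebourg's theorem
   & The subgradient inequality at the new iterate\\
\bottomrule
\end{tabular}
\caption{How each proof obtains its one-step estimate.}
\label{tab:comparison}
\end{table}

\section{Related Work}

\paragraph{Spectral Descent and Muon.}
Spectral Descent goes back to \citet{carlson}.
On general convex Lipschitz functions it can fail to converge, with or without momentum \citep{parshakova,lai}, as sign descent can \citep{karimireddy}.
To analyze error feedback, \citet{karimireddy} and \citet{parshakova} measure the alignment between a subgradient and its sign or matrix sign by comparing norms.
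We use the same observation.

\paragraph{Decoupled Weight Decay.}
\citet{pethick} and \citet{sfyraki} interpret Muon with weight decay as a Frank--Wolfe method.
\citet{yhl} combine this view with the non-smooth Frank--Wolfe analysis of \citet{ravi}.
We use instead the descent argument of \citet{goldstein}, in which the step stays inside the ball from which subgradients are collected.

\paragraph{Sharpness.}
Linear convergence of subgradient methods with geometric steps is due to \citet[Chapter~2]{shor} and \citet{goffin}, who assume a uniformly acute angle between subgradient and residual; see \citet{davis} for the weakly convex case.
Like \citet{yhl}, we keep the classical outline of expanding the squared distance and arguing by induction.
Our Cauchy--Schwarz step is an algebraic form of the triangle inequality for angles.
The splitting of singular values in \eqref{eq:kyfan} is a standard device for Ky Fan norms \citep[Section~IV.2]{bhatia}.
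These tools are not new, and the convergence statements are those of \citet{yhl}.
Our contribution is the shorter derivation.

\section{Preliminaries}

\subsection{Notations}

We work in $\R^{n_1\times n_2}$ with $\ip{X}{Y}=\operatorname{Tr}(X^\top Y)$, and put $n=\min\{n_1,n_2\}$.
The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$.
Let $G=\sum_{i=1}^r\sigma_iu_iv_i^\top$ be any compact singular value decomposition, with $\sigma_1\ge\dots\ge\sigma_r>0$.
The Ky Fan norm $\|G\|_{(s)}$ is the sum of the $s$ largest singular values.
For $1\le s\le r$, set
\[
\Tmsgn_s(G)=\sum_{i=1}^s u_iv_i^\top,\qquad \msgn(G)=\Tmsgn_r(G).
\]
However ties between singular values are broken, the matrices $u_iv_i^\top$ are orthonormal, so
\begin{equation}\label{eq:basic}
\|\Tmsgn_s(G)\|_F^2=s,\qquad \ip{\Tmsgn_s(G)}{G}=\|G\|_{(s)}.
\end{equation}

\subsection{Spectral Descent and Its Variants}

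Let $f:\R^{n_1\times n_2}\to\R$ be convex.
Given step sizes $\eta_t\ge0$ and any subgradients $G^{(t)}\in\partial f(X^{(t)})$, the updates of \textit{Spectral Descent} and \textit{Truncated Spectral Descent} are, respectively,
\begin{align}
X^{(t+1)}&=X^{(t)}-\eta_t\msgn(G^{(t)}),\label{eq:sd}\\
X^{(t+1)}&=X^{(t)}-\eta_t\Tmsgn_s(G^{(t)}).\label{eq:tsd}
\end{align}
As in \citet{yhl}, both methods stay at a minimizer once they reach one.
The iterations before that are called \emph{active}.
At these $G^{(t)}\ne0$, and we write $r_t=\operatorname{rank}G^{(t)}$.

The rest of this subsection is needed only for weight decay.
For $1\le s\le n$, let
\[
\mathcal B_s=\{D:\|D\|_2\le1,\ \|D\|_*\le s\}.
\]
The standard duality $\|G\|_{(s)}=\max_{D\in\mathcal B_s}\ip{D}{G}$ \citep[Chapter~IV]{bhatia} identifies $\partial\|G\|_{(s)}$ with the set of maximizers.
Given $\lambda>0$ and radii $\epsilon_t>0$, let $\mathcal T_t$ be the convex hull of all subgradients of $f$ at points $Y$ with $\|Y-X^{(t)}\|_F\le\epsilon_t$.
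The method RTSD-WD of \citet{yhl} takes a minimizer $\tilde G^{(t)}$ of $\|G\|_{(s)}+\lambda\ip{X^{(t)}}{G}$ over $\mathcal T_t$, together with a matrix $D^{(t)}\in\partial\|\tilde G^{(t)}\|_{(s)}$ that certifies its optimality:
\begin{equation}\label{eq:select}
\ip{D^{(t)}+\lambda X^{(t)}}{G-\tilde G^{(t)}}\ge0\qquad\text{for all }G\in\mathcal T_t.
\end{equation}
(This is their normal-cone condition, written out.) It then sets
\begin{equation}\label{eq:wd}
X^{(t+1)}=X^{(t)}-\eta_t\bigl(D^{(t)}+\lambda X^{(t)}\bigr).
\end{equation}
Their untruncated method RSD-WD is the case $s=n$.

\paragraph{Organization.}
Subsection~\ref{ssec:sd} proves the main theorem and its truncated version.
Subsection~\ref{ssec:wd} treats weight decay, and Section~\ref{sec:discussion} comments on the scope of the arguments.

\section{Main Results}

We use the three assumptions of \citet{yhl}.
Distances are measured in the Frobenius norm.

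\begin{assumption}[Convexity]\label{as:convex}
The function $f:\R^{n_1\times n_2}\to\R$ is convex.
\end{assumption}

\begin{assumption}[Lipschitz Continuity]\label{as:lip}
For all $X,Y$ we have $|f(X)-f(Y)|\le L\|X-Y\|_F$.
Hence every subgradient has Frobenius norm at most $L$.
\end{assumption}

\begin{assumption}[Sharpness]\label{as:sharp}
The minimum $f^*$ is attained on a nonempty set $\mathcal X^*$, and $f(X)-f^*\ge\mu\dist(X,\mathcal X^*)$ for all $X$, where $\mu>0$.
\end{assumption}

\subsection{Convergence Analysis of Spectral Descent}\label{ssec:sd}

Write $\kappa=\mu/L\in(0,1)$ and $\Delta_t=\dist(X^{(t)},\mathcal X^*)$.

\begin{theorem}[Spectral Descent; Theorem 4.1 of \citealp{yhl}]\label{thm:sd}
Under Assumptions~\ref{as:convex}--\ref{as:sharp}, the iterates $X^{(0)},\dots,X^{(T)}$ of \eqref{eq:sd} have the following properties.
\begin{enumerate}
\item \textnormal{Rank-dependent descent:} at every active iteration,
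\begin{equation}\label{eq:descent}
\Delta_{t+1}^2\le\Delta_t^2+\eta_t^2r_t-2\eta_tC_t\Delta_t,
\qquad C_t=\kappa-\sqrt{r_t-1}\sqrt{1-\kappa^2}.
\end{equation}
\item \textnormal{Global linear convergence:} let $\bar r\ge1$ bound all the ranks $r_t$, suppose that $\kappa>\sqrt{1-1/\bar r}$, and put
\[
C=\kappa-\sqrt{\bar r-1}\sqrt{1-\kappa^2},\qquad
\gamma=\max\Bigl\{C/\sqrt{\bar r},\ \sqrt{1-C^2/\bar r}\Bigr\}.
\]
Then $0<\gamma<1$, and the steps $\eta_t=(C/\bar r)\gamma^t\Delta_0$ give $\Delta_t\le\gamma^t\Delta_0$ for $0\le t\le T$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $P$ be the point of $\mathcal X^*$ nearest to $X^{(t)}$, write $G=G^{(t)}$, and set
\[
R=X^{(t)}-P,\qquad E=G/\|G\|_F,\qquad D=\msgn(G).
\]
Convexity and sharpness give $\ip{R}{G}\ge f(X^{(t)})-f^*\ge\mu\Delta_t\ge\kappa\Delta_t\|G\|_F$.
By \eqref{eq:basic}, $\|D\|_F^2=r_t$ and $\ip{D}{G}=\|G\|_*\ge\|G\|_F$.
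Thus
\begin{equation}\label{eq:two}
\ip{R}{E}\ge\kappa\Delta_t,\qquad \ip{D}{E}\ge1,
\end{equation}
and therefore
\begin{align*}
\|R-\kappa\Delta_tE\|_F^2&=\Delta_t^2-2\kappa\Delta_t\ip{R}{E}+\kappa^2\Delta_t^2\le(1-\kappa^2)\Delta_t^2,\\
\|D-E\|_F^2&=r_t-2\ip{D}{E}+1\le r_t-1,\\
\ip{R-\kappa\Delta_tE}{D-E}&=\ip{R}{D}-\ip{R}{E}-\kappa\Delta_t\bigl(\ip{D}{E}-1\bigr)\le\ip{R}{D}-\kappa\Delta_t.
\end{align*}
By Cauchy--Schwarz and the first two lines, the left side of the third is at least $-\sqrt{r_t-1}\sqrt{1-\kappa^2}\,\Delta_t$.
Hence $\ip{R}{D}\ge C_t\Delta_t$, and expanding $\Delta_{t+1}^2\le\|R-\eta_tD\|_F^2$ gives \eqref{eq:descent}.

2. The hypothesis on $\kappa$ is equivalent to $C>0$, and $C\le\kappa<1$.
So $c=C/\sqrt{\bar r}$ and $\gamma$ lie in $(0,1)$.
Suppose that $\Delta_t\le B:=\gamma^t\Delta_0$, as is true for $t=0$.
If iteration $t$ is not active, then $\Delta_{t+1}=0$.
Otherwise \eqref{eq:descent}, with $r_t\le\bar r$ and $C_t\ge C$, gives
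\begin{equation}\label{eq:induction}
\Delta_{t+1}^2\le\Delta_t^2+c^2B^2-2c^2B\Delta_t=(1-c^2)\Delta_t^2+c^2(B-\Delta_t)^2\le\gamma^2B^2,
\end{equation}
because both coefficients are at most $\gamma^2$, and $\Delta_t$ and $B-\Delta_t$ are nonnegative with sum $B$.
This completes the induction.
\end{proof}

\begin{remark}[Where the constants come from]
The bounds \eqref{eq:two} say that the subgradient is within angle $\arccos\kappa$ of the residual $R$, and within angle $\arccos(1/\sqrt{r_t})$ of the direction $D$.
The descent constant is given by
\[
C_t/\sqrt{r_t}=\cos\bigl(\arccos\kappa+\arccos(1/\sqrt{r_t})\bigr).
\]
The threshold on $\kappa$ says exactly that, at rank $\bar r$, these two angles add up to less than a right angle.
\end{remark}

Truncation changes only the length of $D$ and the second bound in \eqref{eq:two}.

\begin{theorem}[Truncated Spectral Descent; Theorem 4.2 of \citealp{yhl}]\label{thm:tsd}
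Under Assumptions~\ref{as:convex}--\ref{as:sharp}, let $X^{(0)},\dots,X^{(T)}$ be iterates of \eqref{eq:tsd}, with $1\le s\le r_t$ at every active iteration.
Write $K(\alpha)=\kappa\alpha-\sqrt{s-\alpha^2}\sqrt{1-\kappa^2}$.
\begin{enumerate}
\item \textnormal{Truncation-dependent descent:} at every active iteration,
\[
\Delta_{t+1}^2\le\Delta_t^2+\eta_t^2s-2\eta_tK(\alpha_t)\Delta_t,
\qquad \alpha_t=\min\{1,s/\sqrt{r_t}\}.
\]
\item \textnormal{Global linear convergence:} let $\bar r\ge1$ bound all the ranks $r_t$, let $\bar\alpha=\min\{1,s/\sqrt{\bar r}\}$, suppose that $\kappa>\sqrt{1-\bar\alpha^2/s}$, and put
\[
\widetilde C=K(\bar\alpha),\qquad
\gamma=\max\Bigl\{\widetilde C/\sqrt s,\ \sqrt{1-\widetilde C^2/s}\Bigr\}.
\]
Then $0<\gamma<1$, and the steps $\eta_t=(\widetilde C/s)\gamma^t\Delta_0$ give $\Delta_t\le\gamma^t\Delta_0$ for $0\le t\le T$.
\end{enumerate}
\end{theorem}

\begin{proof}
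1. Keep $G$, $R$ and $E$ as above, and let $D=\Tmsgn_s(G)$ and $\alpha=\alpha_t$.
The $r_t$ nonzero singular values of $G$ satisfy $\sigma_i\le\max\{\sigma_i-\sigma_s,0\}+\sigma_s$.
The triangle inequality in $\R^{r_t}$ and the bound $\|\cdot\|_{\ell_2}\le\|\cdot\|_{\ell_1}$ give
\begin{equation}\label{eq:kyfan}
\alpha\|G\|_F\le\alpha\sum_{i=1}^s(\sigma_i-\sigma_s)+\alpha\sqrt{r_t}\,\sigma_s
\le\sum_{i=1}^s(\sigma_i-\sigma_s)+s\sigma_s=\|G\|_{(s)}.
\end{equation}
So \eqref{eq:basic} yields $\|D\|_F^2=s$ and $\ip{D}{E}\ge\alpha$.
The bound on $\|R-\kappa\Delta_tE\|_F$ is unchanged, and the other two expansions become
\begin{align*}
\|D-\alpha E\|_F^2&=s-2\alpha\ip{D}{E}+\alpha^2\le s-\alpha^2,\\
\ip{R-\kappa\Delta_tE}{D-\alpha E}&=\ip{R}{D}-\alpha\ip{R}{E}-\kappa\Delta_t\bigl(\ip{D}{E}-\alpha\bigr)\le\ip{R}{D}-\kappa\alpha\Delta_t.
\end{align*}
Cauchy--Schwarz gives $\ip{R}{D}\ge K(\alpha)\Delta_t$, and we expand $\|R-\eta_tD\|_F^2$ as before.

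2. The function $K$ increases on $[0,\sqrt s]$, so $K(\alpha_t)\ge\widetilde C$.
The hypothesis on $\kappa$ is equivalent to $\widetilde C>0$, and $\widetilde C\le\kappa\bar\alpha<\sqrt s$.
Hence the induction \eqref{eq:induction} applies with $c=\widetilde C/\sqrt s\in(0,1)$.
\end{proof}

\begin{remark}[Inexact orthogonalization]\label{rem:inexact}
Fix real numbers $s>0$ and $0<\alpha\le\sqrt s$.
The proof applies to any update directions $D$ with $\|D\|_F^2\le s$ and $\ip{D}{G}\ge\alpha\|G\|_F$, and gives both conclusions of Theorem~\ref{thm:tsd} with $\alpha_t=\bar\alpha=\alpha$.
In particular, $D$ need not share singular vectors with $G$.
For example, if $\|D-\msgn(G)\|_2\le\delta<1$, then $\ip{D}{G}\ge(1-\delta)\|G\|_*$ and $\|D\|_2\le1+\delta$.
One may then take $\alpha=1-\delta$ and $s=(1+\delta)^2n$.
\end{remark}

\subsection{Convergence Analysis with Weight Decay}\label{ssec:wd}

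In this subsection, $f^*$ and $\mathcal X^*$ denote the minimum and the minimizers of $f$ over the compact set $\mathcal X_{\lambda,s}=\lambda^{-1}\mathcal B_s$.
We write $h_t=f(X^{(t)})-f^*$.

\begin{theorem}[Weight decay]\label{thm:wd}
Let Assumptions~\ref{as:convex} and~\ref{as:lip} hold, and let the inequality of Assumption~\ref{as:sharp} hold on $\mathcal X_{\lambda,s}$.
Run \eqref{eq:wd} from $X^{(0)}\in\mathcal X_{\lambda,s}$ with $\eta_t=\frac{2}{\lambda(t+3)}$ and $\epsilon_t=2\sqrt{s\eta_t/\lambda}$.
Then
\[
\dist(X^{(T)},\mathcal X^*)\le\frac{1}{\mu(T+1)(T+2)}\left(2h_0+\frac{16L\sqrt{2s}}{3\lambda}(T+3)^{3/2}\right).
\]
\end{theorem}

With $32$ in place of $16$, this is Theorem 4.4 of \citet{yhl}, and the case $s=n$ is their Theorem 4.3.

\begin{proof}
Since $\lambda\eta_t\le1$, the matrix $\lambda X^{(t+1)}$ is a convex combination of $\lambda X^{(t)}$ and $-D^{(t)}$.
So it lies in $\mathcal B_s$, by induction.
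Every $D\in\mathcal B_s$ has $\|D\|_F^2\le\|D\|_2\|D\|_*\le s$.
Writing $W=D^{(t)}+\lambda X^{(t)}$, the step therefore has length $\eta_t\|W\|_F\le2\sqrt s\,\eta_t\le\epsilon_t$.
Hence any $G^+\in\partial f(X^{(t+1)})$ already belongs to $\mathcal T_t$.

Fix $P\in\mathcal X^*$.
If $G\in\partial f(Y)$ and $\|Y-X^{(t)}\|_F\le\epsilon_t$, then
\[
\ip{G}{X^{(t)}-P}\ge\ip{G}{Y-P}-L\epsilon_t\ge f(Y)-f^*-L\epsilon_t\ge h_t-2L\epsilon_t.
\]
This estimate, which \citet{yhl} also use, passes to convex combinations and so holds for $\tilde G^{(t)}$.
Applying in turn convexity, condition \eqref{eq:select}, the comparison of the maximizer $D^{(t)}$ with $-\lambda P\in\mathcal B_s$, and this estimate, we get
\[
h_t-h_{t+1}\ge\eta_t\ip{G^+}{W}\ge\eta_t\ip{\tilde G^{(t)}}{W}
\ge\lambda\eta_t\ip{\tilde G^{(t)}}{X^{(t)}-P}\ge\frac{2}{t+3}(h_t-2L\epsilon_t).
\]
Thus $(t+2)(t+3)h_{t+1}\le(t+1)(t+2)h_t+4L(t+2)\epsilon_t$, and summing gives
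\begin{equation}\label{eq:telescope}
(T+1)(T+2)h_T\le2h_0+4L\sum_{t=0}^{T-1}(t+2)\epsilon_t.
\end{equation}
Finally, $(t+2)\epsilon_t\le2\sqrt{2s(t+3)}/\lambda$ and $\sum_{t=0}^{T-1}\sqrt{t+3}\le\frac23(T+3)^{3/2}$, while sharpness gives $\mu\dist(X^{(T)},\mathcal X^*)\le h_T$.
\end{proof}

\begin{remark}[Choice of the radius]
The derivation of \eqref{eq:telescope} needs only $\epsilon_t\ge2\sqrt s\,\eta_t$.
With equality, the sum in \eqref{eq:telescope} is at most $4\sqrt s\,T/\lambda$, and the rate improves from $\mathcal O(1/\sqrt T)$ to $\mathcal O(1/T)$.
Here $T$ counts exact minimizations over $\mathcal T_t$, not subgradient evaluations.
\end{remark}

\section{Discussion}\label{sec:discussion}

The linear convergence of SD and TSD follows from two facts: the residual is aligned with the subgradient, and so is the update direction.
Matrix structure enters only through \eqref{eq:basic} and a comparison of norms.
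The argument therefore works in any Euclidean space, for any direction satisfying the two inequalities of Remark~\ref{rem:inexact}.

We have not revisited the application to low-rank matrix recovery in \citet{yhl}, and we have kept their restrictive threshold on $\kappa$.
Remark~\ref{rem:inexact} does show one way to relax it for a given problem.
If the subgradients along the trajectory have rank at most $\bar r$ and satisfy $\|G\|_*\ge\rho\sqrt{\bar r}\,\|G\|_F$ for some $\rho\in(0,1]$, then SD with the corresponding steps converges linearly as soon as $\kappa>\sqrt{1-\rho^2}$, whatever the dimension.

\end{document}
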